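# An open set of bang–bang control problems with infinitely many strict local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bang–bang extremal with finitely many regular switchings is a strict strong local minimizer if the Hessian of the cost with respect to the switching times is positive definite. We show that even a generic problem can have infinitely many controls that pass this test. For every state dimension $n\ge 2^{42}$ we construct a polynomial Mayer problem with one bounded scalar control, a fixed time interval, a fixed initial point and a free final point. For some finite $r$, every smooth problem sufficiently $C^r$-close to it has infinitely many such minimizers. The number of those with at most $s$ switchings grows at least exponentially in $s$. Each of these problems also has a continuum of chattering extremals whose second variation is positive on all nonzero variations of finitely many switching times. The results concern local minimizers only.

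**Keywords:** bang–bang control, induced optimization problem, second order sufficient conditions, generic properties, chattering.

## 1. Introduction

The usual second order test for a bang–bang control is finite-dimensional. One fixes the order of the arcs and minimizes over the switching times. One then checks the switching function and the Hessian of this *induced optimization problem*. By the results of Agrachev, Stefani and Zezza (2002) and Osmolovskii and Maurer (2005, 2007), a control that passes the test is a strict strong local minimizer.

The number of switchings, however, is not known in advance. One may hope that generic data behave like a Morse function on a compact manifold, so that only finitely many controls pass the test and finitely many induced problems contain them all. We show that this is false, even for a scalar control and a free final point. There is a nonempty open set of problems, each of which has infinitely many such minimizers with unbounded numbers of switchings (Theorem 8.2). No sufficiently small smooth perturbation of the dynamics, the cost or the initial point removes them. The state dimension and the order of differentiability that defines the open set are very large, and we have not tried to reduce them. We do not decide whether the *global* minimizer of a generic problem has finitely many arcs.

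The closest earlier results concern chattering. Kupka (1990) and Zelikin and Borisov (1994) found chattering extremals that survive perturbations of the system. There the endpoints move with the perturbation, and optimality is a separate question; see Agrachev (2014). Hildebrand, Lokutsievskiy and Zelikin (2015) found chaotic families of extremals for two controls. Boarotto and Sigalotti (2019) proved that time-optimal extremals of a generic single-input system are smooth outside a countable set. Cantor sets of critical points occur in the counterexamples to Sard's theorem of Kupka (1965), Lerario, Rizzi and Tiberio (2026), and Wang and Zelenko (2026), which use specially built data. We know of no earlier example in which infinitely many nondegenerate local minimizers of one boundary value problem persist under all small perturbations. The analogous phenomenon in dynamics is the coexistence of infinitely many sinks (Newhouse, 1974).

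The proof borrows several ideas. The model is a chain of switching times near an anti-integrable limit (Aubry and Abramovici, 1990). Very small changes of the trajectory are produced by Prouhet–Thue–Morse words (see Allouche and Shallit, 1999). The transversality condition is solved by successive binary choices, in the spirit of blenders (Bonatti and Díaz, 1996) and one-bit quantization (Daubechies and DeVore, 2003).

Section 2 recalls the second order test. Section 3 introduces a model in which each arc can follow one of two parabolas. In Section 4 we show that every system near a reference system has chattering solutions that imitate the model. Section 5 proves that their second variation is positive. Section 6 computes the effect of exchanging two blocks of arcs, and Section 7 uses these exchanges to satisfy the transversality condition. The main theorems follow in Section 8.

## 2. Basic notations and the second order test

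We consider the problem

$$\text{Minimize } J(x(T)),\qquad \dot x=a(t,x)+b(t,x)u,\quad |u|\le1,\quad x(0)=x_0, \tag{1}$$

where $x\in\mathbb R^n$ and $T$ is fixed. The functions $a,b,J$ are $C^\infty$ on $\{|t|\le1,\ |x|\le1\}$, and $C^r$ norms are taken there. Below, $T$ and $|x_0|$ are so small that no trajectory leaves this set.

Put $z=(x,\psi)$, $H=\psi(a+bu)$ and $\sigma=\psi b$. For functions of $z$ put $\vec F=(F_\psi,-F_x)$ and $\{F,G\}=dF(\vec G)$. An *extremal* is a solution of

$$\dot z=\vec H(t,z,u(t)) \tag{2}$$

with $x(0)=x_0$, $\psi(T)=J'(x(T))$ and $u\sigma=-|\sigma|$. The derivative $\dot\sigma$ along (2) is a smooth function of $(t,z)$ that does not involve $u$.

For a bang–bang control we write $u=u_i=\pm1$ on the arc $(\tau_{i-1},\tau_i)$, with $u_{i+1}=-u_i$. An extremal is *regular* if $\sigma\ne0$ outside the switching times and

$$D^i(H):=2u_i\dot\sigma(\tau_i)>0$$

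at each of them. We also meet *chattering* controls, whose switching times accumulate at $t=0$ and nowhere else. For them, regularity is required on $(0,T]$.

Let $\mathcal F(\tau)$ be the cost as a function of the switching times. If $\psi(T)=J'(x(T))$, then $\partial\mathcal F/\partial\tau_i=2u_i\sigma(\tau_i)$. Let $\bar\tau$ be a variation of finitely many switching times. Let $\bar z=(\bar x,\bar\psi)$ solve the linearization of (2) on the arcs, with initial value and jumps

$$\bar z(0)=0,\qquad [\bar z]^i=2u_i\bar\tau_i\,\vec\sigma(\tau_i,z(\tau_i)). \tag{3}$$

By Osmolovskii and Maurer (2007, Theorem 8.1), the Hessian at an extremal is

$$\mathcal F''(\bar\tau)=\Omega(\bar\tau)+\langle J''\bar x(T),\bar x(T)\rangle, \tag{4}$$

$$\Omega(\bar\tau)=\sum_i\big(2u_i\dot\sigma(\tau_i)\bar\tau_i^2+4u_i\sigma_x\bar x^i_{\rm av}\bar\tau_i\big)+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt. \tag{5}$$

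The subscript "av" denotes the mean of the one-sided limits at $\tau_i$.

**Theorem 2.1** (Agrachev, Stefani and Zezza, 2002; Osmolovskii and Maurer, 2005, 2007) *Let a regular bang–bang extremal of (1) have finitely many switchings, and let $\mathcal F''$ be positive definite. Then it is a strict strong local minimizer: every other admissible trajectory that is sufficiently close in the uniform norm has a larger cost.*

We call such an extremal a *nondegenerate minimizer*.

We need a second expression for $\Omega$. Let $\Theta_t$ be the flow of (2) from time $0$ to time $t$, and put $\sigma^t=\sigma(t,\Theta_t(\cdot))$.

**Proposition 2.1** *Along any bang–bang solution of (2), extremal or not,*

$$\Omega(\bar\tau)+\bar\psi(T)\bar x(T)=\sum_i2u_i\dot\sigma(\tau_i)\bar\tau_i^2+4\sum_{j<i}u_iu_j\bar\tau_i\bar\tau_j\,\{\sigma^{\tau_i},\sigma^{\tau_j}\}(z(0)). \tag{6}$$

*This remains true if $H$ includes a running cost that is affine in $u$, with $\sigma=H_u$.*

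*Proof.* On the arcs, $\frac{d}{dt}(\bar\psi\bar x)=-\langle H_{xx}\bar x,\bar x\rangle$. By (3), the jump of $\bar\psi\bar x$ at $\tau_i$ is $2u_i\bar\tau_i(\bar\psi^i_{\rm av}\sigma_\psi-\sigma_x\bar x^i_{\rm av})$. The left side of (6) therefore equals

$$\sum_i 2u_i\bar\tau_i\big(\dot\sigma(\tau_i)\bar\tau_i+d\sigma(\bar z^i_{\rm av})\big).$$

Since $\Theta_t$ is symplectic,

$$\bar z(t)=D\Theta_t\sum_{\tau_j<t}2u_j\bar\tau_j\,\overrightarrow{\sigma^{\tau_j}}(z(0)). \tag{7}$$

Substitute (7) and use $d\sigma(\vec\sigma)=0$. ∎

## 3. The model and the reference system

### 3.1. The model

Put

$$R(\theta,P)=(P-\theta^4)(P-2\theta^4),\qquad Q=R^2,\qquad Q^\pm(t,y)=Q\big(t\mp y_2,\ \tfrac12y_2^2\mp y_1\big).$$

The *model* is the system $\dot y_1=y_2$, $\dot y_2=u$ with running cost

$$\tfrac{1+u}2Q^++\tfrac{1-u}2Q^--t^{18}y_2^4 .$$

With adjoint variable $\chi$, its Hamiltonian is $H^0=E+u\sigma^0$, where

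$$\sigma^0=\chi_2+\tfrac12(Q^+-Q^-),\qquad E=\chi_1y_2+\tfrac12(Q^++Q^-)-t^{18}y_2^4. \tag{8}$$

The model serves only for comparison. It always starts from $y(0)=\chi(0)=0$ and is driven by the same control as (2).

### 3.2. Matched points

In the free Lie algebra on $X_0,X_1$, consider the ideal generated by $X_1$. Let $\mathfrak I_l$ be its subspace of elements of degree at most $l$. Substituting $\partial_t+a$ for $X_0$ and $b$ for $X_1$ turns $X\in\mathfrak I_l$ into a time-dependent vector field on $\mathbb R^n$. Put $\sigma_X=\psi X$. Then $\{\sigma_X,\sigma_{X'}\}=\sigma_{[X',X]}$.

For words $I$ in the signs $\pm$, put $\sigma_\emptyset=\sigma$, and let $\sigma_{\pm I}$ be the derivative of $\sigma_I$ along (2) with $u=\pm1$. The functions $\sigma_I$ with $|I|<l$ correspond to a spanning set of $\mathfrak I_l$.

Define $\sigma^0_X$ and $\sigma^0_I$ for the model in the same way, treating its cost as a state with adjoint $1$. Give $t$, $y_2$, $y_1$ and the cost the weights $1,1,2,23$. Both generators lower weights, so $\sigma^0_I=0$ for $|I|\ge23$.

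We call a point $z_*$ *matched* if

$$\sigma_X(0,z_*)=\sigma_X^0(0,0)\qquad\text{for all }X\in\mathfrak I_{40}.$$

If $z(0)$ is matched, then for any bang–bang control the differences $e_I=\sigma_I-\sigma^0_I$ form the unique solution of

$$\dot e_I=e_{uI},\quad e_I(0)=0\quad(|I|<40),\qquad e_I=\sigma_I(t,z(t))\quad(|I|=40). \tag{9}$$

We write $e=e_\emptyset$, so that $\sigma=\sigma^0+e$.

### 3.3. The reference system

Put $n_1=\dim\mathfrak I_{40}<2^{40}$. Fix $n\ge2^{42}$ and put

$$d=n-n_1\ \ge\ n_1+2^{40}+1,\qquad \nu=d+150,\qquad k=4\nu,\qquad r=k+50. \tag{10}$$

Take exponential coordinates $(t,g)\in\mathbb R\times\mathbb R^{n_1}$ on the free nilpotent group of step $40$ with two generators. The left-invariant generators have the form $\partial_t+a_1(t,g)$ and $b_1(t,g)$, with polynomial $a_1,b_1$. The *reference system*, with state $x=(g,o)$, is

$$\dot g=a_1(t,g)+b_1(t,g)u,\qquad \dot o_l=t^lu,\quad l=2,\dots,d+1 .$$

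For nearby systems and $x$ near $0$, the $g$-component of $X(0,x)$ defines an isomorphism $\mathfrak I_{40}\to\mathbb R^{n_1}$. The matched points therefore form a manifold parametrized by $x$ and $p=\psi_o\in\mathbb R^d$. Let $z^0(p)$ be the matched point of the reference system with $x=0$, and put $z^0=z^0(0)$.

From now on, $(a,b)$ lies in a small $C^r$ neighbourhood of the reference system. In Sections 4–7 only its restriction to $|t|\le1/2$ is used. The positive constants $c,C$ and all $O$-terms are uniform over this neighbourhood and over all sequences of choices introduced below.

## 4. A recurrence for the switching data

### 4.1. The equations

Let $u_i=(-1)^i$. On the $i$-th arc both arguments of $Q^{u_i}$ are constant. Call them $\theta_i$ and $P_i$. Then

$$y_2=u_i(t-\theta_i),\qquad y_1=u_i\big(\tfrac12(t-\theta_i)^2-P_i\big),$$

and continuity of $y$ at $\tau_i$ means

$$\tau_i-\theta_i=\theta_{i+1}-\tau_i=:\omega_i,\qquad \omega_i^2=P_i+P_{i+1}. \tag{11}$$

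Let $\gamma=(\gamma_i)_{i\in\mathbb Z}$ be a sequence of ones and twos with no two consecutive twos. We seek solutions with $\omega_i>0$ and

$$P_i=\gamma_i\theta_i^4+\tfrac12q_i\theta_i^{14},\qquad |q_i|\le10 .$$

At $(\theta_i,P_i)$ we have $R=O(\theta_i^{18})$. Up to factors $1+O(\theta_i^{10})$, we also have

$$R_P=\pm\theta_i^4,\qquad R_\theta=-4\gamma_i\theta_i^3R_P,\qquad Q_P=q_i\theta_i^{22}. \tag{12}$$

Write $Q_i,Q_{P,i},Q_{\theta,i}$ for the values at this point. Put $\Delta_i=\tau_i-\tau_{i-1}$, $E_i=E(\tau_i)$ and

$$\Pi_i=\big(E_i+\tau_i^{18}\omega_i^4-\tfrac12(Q_i+Q_{i+1})\big)/\omega_i .$$

By (8), $\Pi_i=u_i\chi_1(\tau_i)$. On the $i$-th arc,

$$\dot\chi_1=u_iQ_{P,i},\qquad \tfrac{d}{dt}(E+u_i\sigma^0)=Q_{\theta,i}-18t^{17}y_2^4. \tag{13}$$

Hence, if $\sigma=\sigma^0+e$ vanishes at the switching times,

$$\Delta_iQ_{P,i}=\Pi_i+\Pi_{i-1}, \tag{14}$$

$$E_i-E_{i-1}=\Delta_iQ_{\theta,i}-18\int_{\tau_{i-1}}^{\tau_i}t^{17}(t-\theta_i)^4dt+u_i\big(e(\tau_i)-e(\tau_{i-1})\big). \tag{15}$$

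Introduce the scaled variables

$$\zeta=(t,\tilde E,\tilde e,z),\qquad \tilde E=E/t^{26},\qquad \tilde e_I=e_I/t^{40-|I|}\quad(|I|<40),$$

and let $\zeta_i$ be their value at $\tau_i$. We treat all components of $\zeta$ as independent. Exactly $2^{40}+1$ of them do not belong to $z$. Put

$$\rho_i=\sqrt{\gamma_i+\gamma_{i+1}}\in\{\sqrt2,\sqrt3\},\qquad \lambda_i=\rho_{i-1}+\rho_i .$$

By the implicit function theorem, (11) determines $\omega_i/\tau_i^2=\rho_i+O(\tau_i)$ as a smooth function of $(\tau_i,q_i,q_{i+1})$. The relation $\tau_i-\omega_i=\tau_{i-1}+\omega_{i-1}$ then determines $\tau_i$. With $t=\tau_{i-1}$, equations (2), (9), (14) and (15) take the form

$$\begin{aligned}q_i&=G_i^0(\tilde E_{i-1})+t\,G_i(\zeta_{i-1},q_{i-1},q_i,q_{i+1}),\\ \zeta_i&=\zeta_{i-1}+t\,Z_i(\zeta_{i-1},q_{i-1},q_i,q_{i+1}).\end{aligned} \tag{16}$$

These functions are smooth near $t=0$. They depend on $i$ only through its parity and $(\gamma_{i-1},\gamma_i,\gamma_{i+1})$. Using (12), we find

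$$G_i^0(\tilde E)=\frac{\tilde E}{\rho_{i-1}\rho_i}+\rho_{i-1}^2-\rho_{i-1}\rho_i+\rho_i^2, \tag{17}$$

and the components of $\zeta_i-\zeta_{i-1}$ are

$$\begin{aligned}t&:\ \ \lambda_it^2+O(t^3),\qquad\qquad z:\ \ O(t^2),\\ \tilde E&:\ \ -t\big(26\lambda_i\tilde E+4\gamma_i\lambda_iq_i+\tfrac{18}5(\rho_{i-1}^5+\rho_i^5)\big)+O(t^2),\\ \tilde e_I&:\ \ t\lambda_i\big(\tilde e_{u_iI}-(40-|I|)\tilde e_I\big)+O(t^2).\end{aligned} \tag{18}$$

Here $\tilde e_I=\sigma_I(0,z)$ for $|I|=40$. The increment of $t$ is a function of $t$ alone, up to $O(t^{12})$.

### 4.2. The sign of the switching function

Put $\mathcal K=\{-4\le\tilde E\le-\frac12,\ |\tilde e|\le1,\ |z-z^0|\le\frac12\}$.

**Proposition 4.1** *There is $T_0>0$ with the following property. Let $(\zeta_i,q_i)$ solve (16) for $i\le i_0+1$, with $\zeta_i\in(0,T_0]\times\mathcal K$ and $|q_i|\le10$. Suppose that, as $i\to-\infty$, $\tau_i\to0$ and the $z$-components tend to a matched point $z_*$. Then the solution of (2) with $z(0)=z_*$ and switching times $\tau_i$ satisfies, for $i\le i_0$ and $t\in[\tau_{i-1},\tau_i]$,*

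$$\sigma(\tau_i)=0,\qquad u_i\dot\sigma(\tau_i)\ge c\tau_i^{24},\qquad u_i\sigma(t)\le-c\tau_i^{24}\min(t-\tau_{i-1},\tau_i-t). \tag{19}$$

*Proof.* The recurrence defines $y$, $z$ and $e_I$ arc by arc, and they tend to $0$, $z_*$ and $0$ as $t\to0$. They are therefore the model state and the solutions of (2) and (9). By (13) and (14), $u_i\Pi_i-\chi_1(\tau_i)$ is independent of $i$. It tends to zero, so it vanishes, and $E_i=E(\tau_i)$. Now (13) and (15) show that $\sigma(\tau_i)$ is independent of $i$. It also tends to zero, so $\sigma(\tau_i)=0$.

On the $i$-th arc write $u_i\sigma=\varphi-\frac12\hat R^2$, where

$$\varphi=u_i\chi_2+\tfrac12Q_i+u_ie,\qquad \hat R(t)=R\big(2t-\theta_i,\ (t-\theta_i)^2-P_i\big).$$

The adjoint equation gives

$$\dot\varphi=-u_i\chi_1+Q_{\theta,i}-(t-\theta_i)Q_{P,i}+4t^{18}(t-\theta_i)^3+u_i\dot e .$$

At both ends of the arc, $\varphi=O(\tau_i^{36})$. Use the variable $\xi=(t-\theta_i)/\tau_i^2$. By (13) and (17), $\tau_i^{-26}\varphi$ differs by $O(\tau_i)$ in $C^2$ from

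$$(\xi-\rho_i)(\xi+\rho_{i-1})\Big(\xi^2+(\rho_i-\rho_{i-1})\xi-\frac{\tilde E_i}{\rho_{i-1}\rho_i}\Big).$$

The last factor is at least $\frac16-\frac14(\sqrt3-\sqrt2)^2>0$. Since $u_i\sigma\le\varphi$, the last inequality in (19) holds outside any fixed $\xi$-neighbourhood of the ends, once $T_0$ is small.

At $\tau_i$ we have $\hat R\,d\hat R/dt=Q_{\theta,i+1}+\omega_iQ_{P,i+1}$. Hence

$$\tau_i^{-24}u_i\dot\sigma(\tau_i)=\rho_i\big(3\rho_i^2-q_i-q_{i+1}-\tilde E_i/\rho_i^2\big)+O(\tau_i).$$

By (17), $q_i,q_{i+1}\le3$, so the bracket is at least $1/6$.

Finally, let $R_0$ be the value of $\hat R$ at one end of the arc. Then

$$u_i\sigma\le\varphi-\tfrac12R_0^2-R_0(\hat R-R_0),$$

and the two sides have the same value and derivative at that end. We have $R_0=O(\tau_i^{18})$, and $\hat R=O(\tau_i^8)$ in $C^2$ with respect to $\xi$. Thus the right side, divided by $\tau_i^{26}$, has a bounded second $\xi$-derivative. This proves (19) in fixed $\xi$-neighbourhoods of the ends. ∎

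### 4.3. Elimination of the variables $q_i$

Cut off $G_i^0$ smoothly for $|\tilde E|>5$. Cut off $G_i$ and $Z_i$ outside a neighbourhood of $\mathcal K$ and for $|q|>10$. Multiply them also by a cutoff function of $t/\varepsilon$ that equals one for $|t|\le\varepsilon$. We may assume $|G_i^0|\le6$, so for small $\varepsilon$ all solutions have $|q_i|\le10$. The modified system therefore agrees with (16) on $[0,\varepsilon]\times\mathcal K$.

**Proposition 4.2** *Fix a sufficiently small $\varepsilon$. For any $\gamma$, $j$ and $\zeta$, the modified system has a unique solution on $\mathbb Z$ with $\zeta_j=\zeta$. The resulting maps $\phi_i^\gamma:\zeta_{i-1}\mapsto\zeta_i$ have uniformly bounded derivatives up to order $k$. They depend continuously, in $C^{k-1}$, on the system. If $\gamma_l=\gamma'_l$ for $|l-i|\le N$, then*

$$|\phi_i^\gamma-\phi_i^{\gamma'}|\le C2^{-N},\qquad\text{and}\qquad \phi_i^\gamma-\phi_i^{\gamma'}=O(t^{2\nu})\ \text{ if }N\ge2\nu. \tag{20}$$

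*Proof.* We use the weighted norm argument for centre manifolds (Vanderbauwhede and van Gils, 1987). Take $t/\varepsilon$ as the first coordinate. The terms $tG_i$ and $tZ_i$ are then $O(\varepsilon)$ in $C^{k+1}$. Sum the second equation of (16) starting from $j$, and regard the system as a fixed point equation for $(q_i,\zeta_i)_{i\in\mathbb Z}$. For a large $C_1$ and small $\varepsilon$, it is a $\frac12$-contraction in each of the norms

$$\sup_i\,2^{-l|i-j|}\max(|q_i|,C_1|\zeta_i|),\qquad l=1,\dots,k+1.$$

This gives existence, uniqueness, continuity in $C^0$ and the first estimate in (20).

On a finite range of indices, with $q=0$ outside it, the solution is $C^{k+1}$ in $\zeta$. Its $l$-th derivative solves the linearized equation, forced by products of lower derivatives of total order $l$. By induction, it is bounded in the $l$-th norm, independently of the range. Letting the range grow gives the $C^k$ bounds. Interpolation then gives continuity in $C^{k-1}$.

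For the last estimate, compare the two solutions with the same $\zeta_{i-1}$. If $q_l-q'_l=O(t^m)$ for $|l-i|\le N-m$, then (16) shows that $\zeta_{l-1},\zeta_l,q_l$ differ by $O(t^{m+1})$ for $|l-i|\le N-m-1$. Induct from $m=0$. ∎

By these bounds and Taylor's formula, an estimate $O(t^l)$ with $l\le2\nu$ for such maps may be differentiated. A derivative in $t$ loses one power of $t$, and the other derivatives lose none.

## 5. Positivity of the second variation

**Proposition 5.1** *After decreasing $T_0$, there is $\varkappa>0$ with the following property. Take a solution from Proposition 4.1 with $z_*$ near $z^0$, and let $T\in(\tau_{i_0-1},\tau_{i_0})$. If $\psi(T)=J'(x(T))$ and $J''(x(T))\ge\varkappa\,\mathrm{Id}$, then*

$$\mathcal F''(\bar\tau)\ge c\,t^{17}\sum_{\tau_i\ge t}\bar\tau_i^2\qquad\text{for all }t\in(0,T] \tag{21}$$

*and all finitely supported $\bar\tau$.*

*Proof.* The constants below do not depend on $T$. Bars denote variations, also in the model. Put

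$$\bar R_i=R_\theta\bar\theta_i+R_P\bar P_i,\qquad \mathcal N^2=|\bar y(T)|^2+\sum_{i<i_0}\Delta_i\bar R_i^2 .$$

Then $|\bar R_i|\le C\tau_i^{-1}\mathcal N$ for $i\le i_0$. Since $\Delta_i$ is comparable to $\tau_i^2$, sums over $i$ can be estimated by integrals with respect to $dt/t^2$.

*Step 1: size of the variations.* Linearizing (11) and using (12) gives

$$\bar\theta_{i+1}-\bar\theta_i=\frac{\bar P_i+\bar P_{i+1}}{\omega_i},\qquad \bar P_i=\alpha_i\bar\theta_i+O(\tau_i^{-4}|\bar R_i|),$$

where $0<\alpha_i\le C\tau_i^3$. Consequently,

$$(1+\alpha_i/\omega_i)\bar\theta_i=(1-\alpha_{i+1}/\omega_i)\bar\theta_{i+1}+O(\tau_i^{-7}\mathcal N),$$

so $|\bar\theta_i|\le|\bar\theta_{i+1}|+C\tau_i^{-7}\mathcal N$. Sum backwards from $i_0$ and use $2\bar\tau_i=\bar\theta_i+\bar\theta_{i+1}$. This yields

$$|\bar\tau_i|+\sup_{i\text{-th arc}}|\bar y|\le C\tau_i^{-8}\mathcal N. \tag{22}$$

*Step 2: the form $\Omega^0$ of the model.* At $\tau_i$, both $\dot\sigma^0$ and $\sigma^0_y$ are $O(\tau_i^{18})$. On the $i$-th arc,

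$$\langle H^0_{yy}\bar y,\bar y\rangle=2\bar R_i^2+O(\tau_i^{18}|\bar y|^2).$$

By (5) and (22),

$$\Omega^0\ge(2-CT)\mathcal N^2-2|\bar y(T)|^2. \tag{23}$$

*Step 3: comparison with the model.* Iterated integration of $\dot\sigma_I=\sigma_{uI}$ gives, in $C^1$,

$$\sigma^t=\sigma_{X(t)}(0,\cdot)+O(t^{20}).$$

Here $X(t)\in\mathfrak I_{20}$ is bounded and depends only on the control. The same formula, with the same $X(t)$, holds for the model. Put

$$M(t)=\sum_{\tau_j<t}2u_j\bar\tau_jX(\tau_j).$$

By (22), $|M(t)|\le|M(T)|+Ct^{-9}\mathcal N$, and

$$\sum_{j<i}2u_j\bar\tau_j\{\sigma^{\tau_i},\sigma^{\tau_j}\}(z_*)=\sigma_{[M(\tau_i),X(\tau_i)]}(0,z_*)+O\big(\tau_i^{20}|M(\tau_i)|+\tau_i^{11}\mathcal N\big).$$

The Lie bracket belongs to $\mathfrak I_{40}$. Since $z_*$ is matched, the first term on the right is the same for the model. Moreover, $\dot\sigma-\dot\sigma^0=O(t^{39})$. Subtracting the two identities (6), we obtain

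$$|\Omega-\Omega^0|\le|\bar\psi(T)\bar x(T)|+|\bar\chi(T)\bar y(T)|+CT\,(|M(T)|+\mathcal N)\,\mathcal N. \tag{24}$$

*Step 4: the endpoint terms.* By (7),

$$\bar z(T)=D\Theta_T\big(\vec\sigma_{M(T)}(0,z_*)+O(T\mathcal N)\big),$$

and likewise for the model. Evaluation of $\mathfrak I_{20}$ at the initial point is injective, and the linearized state flow has a bounded inverse. Hence $|M(T)|$, $|\bar z(T)|$, $|\bar y(T)|$ and $|\bar\chi(T)|$ are all at most $C(|\bar x(T)|+T\mathcal N)$.

Now (4), (23) and (24) give

$$\mathcal F''(\bar\tau)\ge(2-CT)\mathcal N^2+(\varkappa-C)|\bar x(T)|^2\ge\mathcal N^2$$

for small $T_0$ and large $\varkappa$. Together with (22), this proves (21). ∎

## 6. The effect of exchanging two blocks

### 6.1. Thue–Morse blocks

Let $L=4\nu+4$. Let $W_0$ and $W'_0$ be the words of length $L$ that consist of ones, except for a single two at position $2\nu+2$ and $2\nu+3$, respectively. Put

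$$W_{j+1}=W_jW_j',\qquad W'_{j+1}=W'_jW_j .$$

These words will be pieces of $\gamma$, always starting at an odd index.

Let $\phi_0,\phi'_0$ be the compositions of the maps $\phi_i^\gamma$ across $W_0,W'_0$, with $\gamma=1$ outside the word. Put

$$\phi_{j+1}=\phi'_j\circ\phi_j,\qquad \phi'_{j+1}=\phi_j\circ\phi'_j,\qquad v_j=\phi'_j-\phi_j .$$

All estimates below are for small $t$ and for the interior of $\mathcal K$.

**Proposition 6.1** *For $0\le j\le\nu$ we have $v_j=O(t^{j+1})$, and the $t$-component of $v_j$ is $O(t^{j+4})$. For the reference system, the $o_l$-component is*

$$c_{jl}\,t^{l+j+4}+O(t^{l+j+5}),$$

*with a constant $c_{jl}\neq0$.*

*Proof.* Across one arc, $t$ is mapped to $t+\lambda_it^2+\lambda_i't^3+O(t^4)$. The coefficients depend only on $(\gamma_{i-1},\gamma_i,\gamma_{i+1})$. Such maps commute modulo $t^4$, and $W_0,W'_0$ produce the same triples in a different order. This proves the first two assertions for $j=0$.

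Up to $O(t^{l+12})$, the increment of $o_l$ can be computed with all $q_i=0$. Across either word it is

$$\int t^lu\,dt=\big[t^ly_2-lt^{l-1}y_1\big]+l(l-1)\int t^{l-2}y_1\,dt .$$

At both ends of both words, the expression in brackets is the same smooth function of time, of order $t^{l+2}$. Its increment is $O(t^{l+3})$, and the increments for the two words differ by $O(t^{l+5})$. The last integral equals

$$t^{l+4}\sum_iu_i\Big(\tfrac16(\rho_{i-1}^3+\rho_i^3)-\gamma_i\lambda_i\Big)+O(t^{l+5}).$$

The sum telescopes to $\pm2\sqrt3$, with opposite signs for the two words. Hence $c_{0l}\ne0$.

The same computations show that the increments under $\phi_j$ have the form

$$\delta t=F_1(t)+O(t^{12}),\quad F_1=O(t^2);\qquad \delta o_l=F_l(t)+O(t^{l+12}),\quad F_l=O(t^{l+3}). \tag{25}$$

The second formula is for the reference system. Now

$$v_{j+1}=\Big(\int_0^1D\phi_j(\phi_j+\vartheta v_j)\,d\vartheta-\mathrm{Id}\Big)v_j-(v_j\circ\phi_j-v_j).$$

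By (16) and (25), both terms are $O(t^{j+2})$, with $t$-components $O(t^{j+5})$. The $o_l$-component of the first term is $O(t^{l+j+6})$. The second term gives $c_{j+1,l}=-\frac12F_1''(0)(l+j+4)\,c_{jl}\ne0$. ∎

Write $\phi=\phi_\nu$ and $v=v_\nu$. For $w\in\{0,1\}^{\mathbb Z}$, form $\gamma$ from blocks. Block $m$ is $W_\nu$ if $w_m=0$ and $W'_\nu$ if $w_m=1$, and it *precedes* block $m-1$ in time. Let $\zeta^{(m)}$ be the value of $\zeta$ at its beginning. By (20) and the padding of the words with ones, the map $\zeta^{(m)}\mapsto\zeta^{(m-1)}$ is

$$\Phi^w_m=\phi+w_mv+O(t^{2\nu}). \tag{26}$$

### 6.2. Coordinates along the periodic pattern

The $t$-component of $\phi$ is $f(t)+O(t^4)$, where $f(t)=t+\lambda t^2+\lambda't^3$ is independent of the system and $\lambda>0$. Fix a sequence $h_m\downarrow0$, defined for large $m$, with $h_{m-1}=f(h_m)$. Then $mh_m\to1/\lambda$.

Write $\phi=\mathrm{id}+tZ$. By (17) and (18), the $\tilde E$-component of $Z$ at $t=0$ is $-\lambda\kappa(\tilde E-E^*)$. The constants $\kappa$ and $E^*$ are independent of the system, and

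$$26\le\kappa\le30,\qquad \tfrac{22.4}{30}\le-E^*\le\tfrac{56.4}{26}.$$

For each $z_*$ near $z^0$, the map $Z$ has a unique zero of the form $(0,E^*,\tilde e^*,z_*)$. For the reference system and $z_*=z^0$ we have $\tilde e^*=0$. The zero therefore lies over the interior of $\mathcal K$. Let $\pi$ denote the projection onto $\psi_o$.

**Proposition 6.2** *There are a polynomial curve $\Gamma(h)$ and a matrix function $Y(h)$ with the following properties.*

*(i) $\Gamma(0)=(0,E^*,\tilde e^*,z_*)$, and the $t$-component of $\Gamma$ is $h+O(h^3)$. With $B(h)=D\phi(\Gamma(h))$,*

$$\phi(\Gamma(h))=\Gamma(f(h))+O(h^{2\nu}),\qquad Y(f(h))B(h)=Y(h)+O(h^{2\nu}).$$

*(ii) The entries of $Y$ lie in a fixed finite-dimensional span of functions $h^\alpha\log^lh$, with $\alpha\ge-2$ and $\alpha\in\mathbb Z\cup(\kappa+\mathbb Z)$. For small $h$, $Y=O(h^{-3})$ and $Y^{-1}=O(h^{-41})$.*

*(iii) The coefficients are $C^1$ functions of $z_*$ that depend continuously on the system. The estimates also hold after one differentiation in $z_*$.*

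*(iv) For the reference system, $\pi\Gamma=\pi z_*$ and $\pi Y=\pi$.*

*Proof.* Write $\Gamma=\sum\Gamma_jh^j$. The equation at order $h^2$ is $DZ\,\Gamma_1=\lambda\Gamma_1$. By (18), the block of $DZ$ that omits $t$ is triangular with nonpositive diagonal. So there is a unique solution with $t$-component $1$.

Then $B=\mathrm{Id}+\lambda hB_0+O(h^2)$. The matrix $B_0$ has a fixed characteristic polynomial, with roots $2,0,-1,\dots,-40,-\kappa$. For $j\ge2$, the equation at order $h^{j+1}$ prescribes $(j-B_0)\Gamma_j$. The only resonance is in the $t$-row for $j=2$. By the choice of $f$, that row holds if the $t$-component of $\Gamma_2$ is set to zero. This constructs $\Gamma$.

Next, seek $Y$ as a finite sum

$$Y=h^{-B_0}\Big(\mathrm{Id}+\sum_{j\ge1}h^jY_j(\log h)\Big)$$

with polynomial $Y_j$. Order by order we must solve $(\partial+\mathcal C_j)Y_j=K_j$. Here $\partial$ is differentiation in $\log h$, $\mathcal C_jY=jY+YB_0-B_0Y$, and $K_j$ is a known polynomial. The determinant of $\partial+\mathcal C_j$ is a fixed nonzero scalar differential operator with constant coefficients. It has a right inverse on polynomials. Apply this right inverse to $K_j$, and then apply the adjugate of $\partial+\mathcal C_j$. The resulting $Y_j$ depends polynomially on $B_0$ and $K_j$. Since the characteristic polynomial is fixed, the coefficients of $h^{-B_0}$ are also polynomials in $B_0$. This proves (i)–(iii).

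For the reference system $\psi_o$ is conserved, so $\pi\Gamma_j=0$ for $j\ge1$, $\pi B=\pi$ and $\pi B_0=0$. The operators $\mathcal C_j$ preserve the condition $\pi Y=0$. Thus $\pi Y_j=0$ by induction, which gives (iv). ∎

Write $\zeta^{(m)}=\Gamma(h_m)+Y(h_m)^{-1}\eta$. In these coordinates $\Phi_m^w$ becomes

$$S^w_m(\eta)=Y(h_{m-1})\Big(\Phi^w_m\big(\Gamma(h_m)+Y(h_m)^{-1}\eta\big)-\Gamma(h_{m-1})\Big).$$

Put $V(h)=Y(f(h))\,v(\Gamma(h))$ and $\alpha_0=2\nu-100$. By Propositions 6.1 and 6.2, for a fixed $\delta\in(0,1)$,

$$V(h)=A\mu(h)+O(h^{\alpha_0+\delta}). \tag{27}$$

The column $\mu$ lists the distinct functions $h^\alpha\log^lh$ with $\alpha\in\mathbb Z\cup(\kappa+\mathbb Z)$, $\nu-1\le\alpha\le\alpha_0$, and $l$ up to a fixed bound. The matrix $A=A(z_*)$ is $C^1$ in $z_*$ and continuous in the system.

**Proposition 6.3** *For large $m$, the map $S_m^w$ sends the ball $\mathcal D_m=\{|\eta|\le m^{4-\nu}\}$ into $\mathcal D_{m-1}$. On this ball,*

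$$S_m^w(\eta)=\eta+w_mA\mu(h_m)+O(m^{-\alpha_0-\delta}),\qquad D_{(z_*,\eta)}(S^w_m-\eta)=O(m^{89-\nu}). \tag{28}$$

*For the reference system and $z_*=z^0$, we have $\pi A=0$ and $\operatorname{rank}A\ge d$.*

*Proof.* On $\mathcal D_m$ we have

$$|\zeta^{(m)}-\Gamma(h_m)|\le Cm^{45-\nu}. \tag{29}$$

Insert (26) into the definition of $S^w_m$ and expand at $\Gamma(h_m)$. The largest error is the quadratic remainder of $\phi$, and we obtain

$$S^w_m=\eta+w_mV(h_m)+O(m^{93-2\nu}).$$

The derivative of this remainder is $O(m^3\cdot m^{45-\nu}\cdot m^{41})$, and the derivatives of the other terms of $S_m^w-\eta$ are smaller. This proves (28). The inclusion follows from $S_m^w-\eta=O(m^{2-\nu})$.

For the reference system, $\pi V=\pi v=0$, so $\pi A=0$. For $N<m\le2N$, Proposition 6.2 gives

$$V(h_m)=Y(h_N)\,\xi_m+O(N^{1-2\nu}),\qquad \xi_m=B(h_{N+1})\cdots B(h_{m-1})\,v(\Gamma(h_m)).$$

Apply the factors $B=\mathrm{Id}+O(1/N)$ one at a time. The vector stays $O(N^{-\nu-1})$. By (25), its $t$-component stays $O(N^{-\nu-4})$, and its $o_l$-component changes by $O(N^{-l-\nu-5})$ in total. So the $o_l$-component of $\xi_m$ is $c_{\nu l}h_m^{l+\nu+4}(1+O(1/N))$.

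Choose $d$ indices $m$ for which the ratios $m/N$ have distinct limits. By the Vandermonde determinant, the matrix with columns $\xi_m$ has smallest singular value at least $cN^{-\nu-d-5}$. For the columns $V(h_m)$ the bound is

$$cN^{-\nu-d-46}=cN^{4-\alpha_0}.$$

This exceeds the remainder in (27) for large $N$. Hence $\operatorname{rank}A\ge d$. ∎

## 7. The transversality condition

### 7.1. A covering property

There is a matrix $\Lambda$, with eigenvalues in $[\nu-1,\alpha_0]$, such that $\mu(\vartheta h)=\vartheta^\Lambda\mu(h)$. Put

$$\beta^*=\frac12\int_1^\infty\mu\Big(\frac1{\lambda\vartheta}\Big)d\vartheta,\qquad \mathcal B_N(\varrho)=\{\beta:\ |N^{\Lambda-\mathrm{Id}}\beta-\beta^*|\le\varrho\}.$$

**Proposition 7.1** *There is $\varrho>0$ such that the following holds for all large multiples $N$ of $4$. Let $\beta\in\mathcal B_N(\varrho)$, and let $w_m$ be prescribed for the multiples of $4$ in $(N,2N]$. Then the other $w_m\in\{0,1\}$ can be chosen so that*

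$$\beta-\sum_{N<m\le2N}w_m\mu(h_m)\in\mathcal B_{2N}(\varrho/2).$$

*Proof.* The components of $\mu$ are linearly independent on every interval. Hence the integrals

$$\int_1^2\xi(\vartheta)\,\mu\Big(\frac1{\lambda\vartheta}\Big)d\vartheta,\qquad \tfrac14\le\xi\le\tfrac34,$$

cover a ball of some radius $\varrho$ around the value for $\xi=\frac12$. That value is $\beta^*-2^{\mathrm{Id}-\Lambda}\beta^*$. Choose $\xi$ so that the integral equals $N^{\Lambda-\mathrm{Id}}\beta-2^{\mathrm{Id}-\Lambda}\beta^*$.

The sum of the $w_m$ over each group of four can be made equal to $1$, $2$ or $3$. We can therefore keep their partial sums within a bounded distance of $N\int_1^{m/N}\xi$. By summation by parts, $\frac1N\sum w_m\mu(Nh_m)$ differs from the integral by $o(1)$, uniformly in $\xi$. Multiplication by $2^{\Lambda-\mathrm{Id}}$ gives the assertion. ∎

For large $N$ we have $A\mathcal B_N(\varrho)\subset\mathcal D_N$ and

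$$\operatorname{dist}\big(\mathcal B_N(\varrho/2),\partial\mathcal B_N(\varrho)\big)\ge cN^{1-\alpha_0}(\log N)^{-C}. \tag{30}$$

### 7.2. The choice of the final time and of the cost

Fix a large $m_0$ and put $T=h_{m_0}+h_{m_0}^2$. The first arc of block $m_0$ begins at $h_{m_0}+O(h_{m_0}^3)$ and has length about $2\sqrt2\,h_{m_0}^2$. It therefore contains $T$ in its interior. We take $m_0$ so large that Propositions 4.1, 5.1 and 6.3 apply.

For $\eta\in\mathcal D_N$, apply $S_N^w,\dots,S^w_{m_0+1}$ to obtain $\zeta^{(m_0)}$, and follow this last arc up to time $T$. Denote the resulting point $z(T)$ by $\mathcal Z^w_N(z_*,\eta)$.

The deviations of $S_m^w$ from the identity are summable in $C^1$, uniformly. Each $S_m^w$ is continuous in the system and in $w$, for the product topology. Hence $D\mathcal Z_N^w$ converges, uniformly on $\mathcal D_N$, to a linear map $\mathcal Z'$ when $N\to\infty$, $w\to0$, $z_*\to z^0$ and the system tends to the reference system. With $A$ taken at this limit, put

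$$\mathcal L(\bar p,\beta)=\mathcal Z'\big(Dz^0(0)\bar p,\ A\beta\big).$$

**Proposition 7.2** *There is a symmetric matrix $\Sigma\ge(\varkappa+1)\mathrm{Id}$ such that the composition of $\mathcal L$ with $(\bar x,\bar\psi)\mapsto\bar\psi-\Sigma\bar x$ maps onto $\mathbb R^n$.*

*Proof.* First consider the limiting derivative of $\zeta^{(m_0)}$. It is invertible in $\eta$, by (28). Since $\psi_o$ is conserved, Proposition 6.2(iv) shows that its $\psi_o$-component is $\pi\bar z_*+\pi\bar\eta$. On the arguments $(Dz^0(0)\bar p,A\beta)$ this component equals $\bar p$, because $\pi A=0$. As $\operatorname{rank}A\ge d$, the rank in $(\bar p,\beta)$ is at least $2d$.

The map $\zeta^{(m_0)}\mapsto z(T)$ is a submersion whose fibres have dimension $2^{40}+1$. By (10),

$$\operatorname{rank}\mathcal L\ge2d-2^{40}-1\ge n .$$

Choose an $n$-dimensional subspace of the image. It has a Lagrangian complement. Indeed, split it into its symplectic radical and a symplectic part. Choose an isotropic subspace dual to the radical and skew-orthogonal to the symplectic part. What remains of $\mathbb R^{2n}$ is a symplectic space of the same dimension as that part. The graph of an antisymplectic isomorphism between these two spaces, together with the dual subspace, is the required complement.

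Graphs of symmetric matrices are dense among Lagrangian subspaces. The determinant expressing transversality is thus a nonzero polynomial in $\Sigma$. It cannot vanish on all of $\{\Sigma\ge(\varkappa+1)\mathrm{Id}\}$. ∎

### 7.3. Solution of the boundary value problem

**Theorem 7.1** *There are $N_0>m_0$, $p_0>0$ and a quadratic function $J^0$ with Hessian $\Sigma$ such that the following holds. Let $(a,b,J)$ be sufficiently $C^r$-close to the reference system with cost $J^0$. Let $z_*(p)$, $|p|\le p_0$, be a family of matched points of $(a,b)$ that is sufficiently $C^1$-close to $z^0(p)$. Prescribe $w_m$ arbitrarily for the multiples $m>N_0$ of $4$.*

*Then there are $p$, a completion of $w$, and an orbit of the maps $\Phi^w_m$ that satisfies (29) for all $m\ge m_0$, with $z_*=z_*(p)$. This orbit defines a regular chattering solution of (2) with*

$$z(0)=z_*(p),\qquad \psi(T)=J'(x(T)),$$

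*for which (19) and (21) hold.*

*Proof.* For $|p|\le p_0$ and $\beta\in\mathcal B_N(\varrho)$, let $\Psi^w_N(p,\beta)$ be the value of $\psi-J'(x)$ at the point $\mathcal Z_N^w\big(z_*(p),A(z_*(p))\beta\big)$. We use only sequences with $w_m=0$ for $m\le N_0$.

Take $N_0$ large, $p_0$ small, and the system, the family and $J''$ close to their reference values. Then, for all $N\ge N_0$, the derivative $D\Psi_N^w$ is as close as we wish to the surjective map of Proposition 7.2. Newton's iteration with a fixed right inverse of that map gives a constant $C_2$ with the following property:

$(*)$ If the closed ball of radius $C_2|\Psi^w_N(p,\beta)|$ around $(p,\beta)$ lies in the domain, then it contains a zero of $\Psi_N^w$.

We argue by induction over $N=N_0,2N_0,4N_0,\dots$, where $4$ divides $N_0$. Suppose that $\Psi^w_N(p,\beta)=0$, with $|p|\le p_0/2$, $\beta\in\mathcal B_N(\varrho)$ and $w_m=0$ for $m>N$. By Proposition 7.1, change $w$ on $(N,2N]$ to a sequence $w'$ that has the prescribed entries there and satisfies

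$$\beta':=\beta-\sum_{N<m\le2N}w'_m\mu(h_m)\in\mathcal B_{2N}(\varrho/2).$$

By (28),

$$S^{w'}_{N+1}\circ\dots\circ S^{w'}_{2N}(A\beta')=A\beta+O(N^{1-\alpha_0-\delta}).$$

The maps with $m\le N$ change very little. For $N/2<m\le N$, (28) gives $S_m^{w'}-S_m^w=O(N^{-\alpha_0-\delta})$. For $m\le N/2$, (20) gives $S_m^{w'}-S_m^w=O(N^32^{-N/2})$. All compositions have bounded Lipschitz constants. Therefore

$$\Psi_{2N}^{w'}(p,\beta')=O(N^{1-\alpha_0-\delta}).$$

If $N_0$ is large, (30) and $(*)$ yield a zero of $\Psi^{w'}_{2N}$ within distance $O(N^{1-\alpha_0-\delta})$ of $(p,\beta')$. Its second component lies in $\mathcal B_{2N}(\varrho)$. We fix $N_0$ so large that the changes of $p$ over all steps sum to less than $p_0/4$.

To start the induction, choose the linear part of $J^0$ so that, for the reference data, $\Psi^0_{N_0}$ vanishes at $p=0$ and the centre of $\mathcal B_{N_0}(\varrho)$. No earlier constant depends on this linear part. For sufficiently close data, $(*)$ then gives a zero with $|p|\le p_0/4$.

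As $N\to\infty$, the parameters $p$ and the sequences $w$ converge. For each fixed $m$, the corresponding points $\eta$ lie in the compact ball $\mathcal D_m$. A diagonal subsequence converges to an infinite orbit that satisfies (29) and $\psi(T)=J'(x(T))$. Along this orbit $z\to z_*(p)$ as $t\to0$. Propositions 4.1 and 5.1 complete the proof. ∎

## 8. The main results

Call the reference system with cost $J^0$, final time $T$ and $x_0=0$ the *reference problem*. Its data are polynomial. Let $\mathcal U$ be a small open neighbourhood of it, with the $C^r$ norm on $(a,b,J)$ and the Euclidean norm on $x_0$. We choose it so that Theorem 7.1 applies to each problem in $\mathcal U$ with its family of matched points over $x_0$, and also to all sufficiently close data and families.

**Theorem 8.1** *Every problem in $\mathcal U$ has a continuum of regular chattering extremals such that $\mathcal F''(\bar\tau)>0$ for all finitely supported $\bar\tau\ne0$. All but countably many of them fail to be strict strong local minimizers.*

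*Proof.* Apply Theorem 7.1. An arc with $\gamma_i=2$ has length $(2\sqrt3+o(1))\tau_i^2$. In our blocks, any other arc has length at most $(\sqrt2+\sqrt3+o(1))\tau_i^2$. Different prescribed entries therefore give different controls. Since $b\ne0$, they also give different trajectories.

Trajectories that are strict minimizers in their $1/j$-neighbourhoods are $1/j$-separated in the separable space $C([0,T],\mathbb R^n)$. So there are only countably many strict strong local minimizers. ∎

Thus the finiteness of the switching set cannot be dropped from Theorem 2.1, even for generic problems. We now pass from chattering extremals to true minimizers.

**Theorem 8.2** *For every $n\ge2^{42}$ there are $T>0$, a finite $r$, and a $C^r$-open set $\mathcal U$ of smooth problems (1), containing a polynomial problem, with the following property. Every problem in $\mathcal U$ has infinitely many nondegenerate minimizers. More precisely, there is $c>0$ such that each problem in $\mathcal U$ has, for all sufficiently large $s$, at least $2^{cs}$ nondegenerate minimizers with at most $s$ switchings.*

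*Proof.* Fix a problem in $\mathcal U$ and a large $N$. We place the accumulation point of the switchings slightly before the initial time.

*Step 1: a shift of time.* Put $t_*=h_N+h_N^2$ and $\vartheta=T/(T-t_*)$. Replace $a,b$ by

$$\vartheta\,a(\vartheta(t-t_*),x),\qquad \vartheta\,b(\vartheta(t-t_*),x).$$

On $[t_*,T]$, with $x(t_*)=x_0$, this is the original problem up to an affine change of time. As $N\to\infty$, the new system tends to the original one in $C^r$.

For a point $z_*$, start from $\Gamma(h_N)$ and follow the first arc of block $N$ up to time $t_*$. Let $\Xi(z_*)$ be the state reached. The map $\Xi$ differs from the projection $z_*\mapsto x_*$ by $O(1/N)$ in $C^1$. Hence the conditions

$$z_*\text{ is matched},\qquad \pi z_*=p,\qquad \Xi(z_*)=x_0$$

define a family $z_*(p)$ to which Theorem 7.1 applies for large $N$.

Restrict the solution given by that theorem to $[t_*,T]$. It has

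$$s_N=2^\nu L(N-m_0)$$

switching times $\hat\tau_i$. All its arcs, including the first and the last, have length at least $cN^{-2}$. By (29),

$$|x(t_*)-x_0|\le CN^{45-\nu}.$$

*Step 2: correction of the initial point.* Let $\mathcal F(\tau,x)$ be the cost on $[t_*,T]$ as a function of the switching times and the initial state. Its partial derivatives up to order three are bounded independently of $N$. Indeed, each involves at most three switching times, and the flows between these times are bounded in $C^3$.

At $(\hat\tau,x(t_*))$ the gradient in $\tau$ vanishes. By (21), the Hessian is at least $cN^{-17}\mathrm{Id}$. So $\mathcal F(\cdot,x_0)$ has Hessian at least $\frac c2N^{-17}\mathrm{Id}$ on the Euclidean ball $|\tau-\hat\tau|\le N^{-60}$. Its gradient at $\hat\tau$ is $O(N^{46-\nu})$. Since $\nu\ge150$, it has a critical point $\tau^*$ inside this ball, with positive definite Hessian.

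*Step 3: the minimum principle.* Pass from $(\hat\tau,x(t_*))$ to $(\tau^*,x_0)$, and define the adjoint by $\psi(T)=J'(x(T))$. The control changes by $O(N^{-59})$ in $L^1$. Hence $x$, $\psi$, $\sigma$ and $\dot\sigma$ change by $O(N^{-59})$ uniformly. The new $\sigma$ vanishes at each $\tau_i^*$, because $\tau^*$ is critical.

The functions $\dot\sigma$ are uniformly Lipschitz. By (19), the new $u_i\dot\sigma$ is positive within distance $N^{-25}$ of $\hat\tau_i$. Outside these intervals the old switching function satisfies $|\sigma|\ge cN^{-49}$, so the sign is unchanged. Thus $\tau^*$ defines a regular extremal. By Theorem 2.1, it is a strict strong local minimizer.

*Step 4: counting.* The entries $w_m$ for the multiples of $4$ in $(N_0,N]$ were arbitrary. Two different choices give arc lengths that differ by at least $cN^{-2}$ at some index. This exceeds the correction in Step 2. We obtain at least $2^{(N-N_0)/4-1}$ distinct nondegenerate minimizers with $s_N$ switchings. Since $s_N$ is linear in $N$, the theorem follows. ∎
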